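# On the Least Exposure of Unbounded Attacks Under Cascaded Non-Positive-Kernel Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial false data injection attacks (FDIAs) on a loop with $q$ integrators can be hidden from the controller's output. This article determines how well they can be hidden from its input. The plant has unity gain, $q\ge3$, and the controller is a negative-feedback cascade of first-order time-varying stages with non-negative gains. This class includes every strictly proper first-order controller with a non-positive kernel. For every such controller, one of the attacks $t^{q-2}$ and $t^{q-1}$ drives the magnitude of the controller's input to at least
$$t^{\,q-3/2}\exp\sqrt{(1-o(1))\log(q-1)\,\log t}$$
along a sequence of times tending to infinity. A first-order controller is constructed that holds all attacks of degree less than $q$ to this rate and keeps them untraceable in its output. Both the exponent $q-3/2$ and the constant $\log(q-1)$ are therefore optimal.

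*Keywords:* Cyber security, linear time-varying systems, fundamental limitations.

## 1. Introduction

Whether a sensor attack is stealthy depends on which signals the anomaly detector observes. Pasqualetti et al. (2013) base undetectability on the measurement, while the residuals of Teixeira et al. (2015) use both the measurement and the actuation.

Hassan and Sandberg (2025) study a detector that observes the controller's output $u_{\rm q}$ in a linear time-varying (LTV) loop with $q$ integrators. For non-negative controller kernels, and under stability and regularity assumptions, they prove that polynomial FDIAs of degree $a\le q$ keep $u_{\rm q}$ bounded, and that $u_{\rm q}\to0$ if $a<q$.

Their Example 2 suggests that non-positive kernels allow much more. It uses a first-order controller and reports, from a simulation, that a ramp attack also disappears from the controller's input $u_{\rm c}$, which is the corrupted measurement. An attack hidden from both signals defeats every amplitude test located at the controller. We determine how far the stealth results can be improved in this direction when the plant has unity gain, as it does in both of their examples.

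The closest earlier work is of two kinds. The first concerns cyclic feedback systems. Under negative feedback, their transition matrices have non-negative minors of order two; see Mallet-Paret and Smith (1990) and Weiss and Margaliot (2021), and Schwarz (1970) for the underlying method. We start from this fact. It gives lower bounds on Wronskians, but these do not directly bound amplitudes, since a small signal that oscillates quickly can have a large Wronskian.

The second concerns the equation $y^{(q)}+c(t)y=0$, which describes a memoryless controller. Its asymptotic theory is presented by Kiguradze and Chanturia (1993) and Elias (1997), and unbounded solutions of linear equations are the subject of Chanturiya (1984). We could not consult the text of the last paper, and we claim no priority for mere unboundedness in the memoryless case. To our knowledge, the optimal rate is new even in that case.

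The contributions are as follows.

1. **(lower bound):** For $q\ge3$ and every cascade controller (Definition 1), some attack of degree less than $q$ makes $u_{\rm c}$ grow at least at the rate given in the abstract. An explicit bound holds on every finite horizon. No stability assumption or bound on the gains is needed.
2. **(optimality):** A memoryless controller and a first-order controller attain this rate. Its constant is also approached by first-order controllers that satisfy the assumptions of Hassan and Sandberg with the sign of the kernel reversed.
3. **(individual attacks):** For $q\ge3$, no cascade controller keeps both $u_{\rm c}$ and $u_{\rm q}$ bounded under a monomial attack of degree $1\le a<q$.
4. **(limits of the setting):** In Example 2 of Hassan and Sandberg, where $q=2$, the signal $u_{\rm c}$ is in fact unbounded. On the other hand, two stages in parallel can hide all attacks of degree less than $q$ from both signals, so the cascade hypothesis cannot be dropped.

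Section 2 collects the facts needed about cyclic systems, and Section 3 formulates the problem. Section 4 contains the main results, Section 5 the examples, and Section 6 the conclusion. Two proofs are deferred to the appendices.

*Notations:* We write $n:=q-1$ and $\|f\|_I:=\sup_I|f|$. For $v,w\in\mathbb R^2$, $v\wedge w:=v_1w_2-v_2w_1$. Zeros are ignored when counting the sign changes of a finite sequence. Logarithms are natural, and $\log 0:=-\infty$.

## 2. Preliminaries on Cyclic Feedback Systems

A matrix is *Metzler* if its off-diagonal entries are non-negative. The following comparison principle is standard (Smith, 1995).

**Lemma 1.** *Let $A(t)$ be continuous and Metzler, let $f(t)\ge0$ be continuous, and let $\dot x=Ax+f$. If $x(\tau)\ge0$ entrywise, then $x(t)\ge0$ for all $t\ge\tau$.*

We also use the identity
$$(v\wedge w)\,x+(w\wedge x)\,v-(v\wedge x)\,w=0,\qquad v,w,x\in\mathbb R^2.\tag{1}$$

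The next lemma is a form of the known 2-positivity of cyclic systems (Weiss and Margaliot, 2021). Its proof is included for completeness.

**Lemma 2.** *Let $x_1,\dots,x_d:[0,\infty)\to\mathbb R^2$ satisfy*
$$\dot x_i=\alpha_ix_i+\beta_ix_{i+1}\quad(i<d),\qquad \dot x_d=-c\,x_1=:x_{d+1},$$
*with continuous scalar coefficients and $\beta_i,c\ge0$. Suppose that the numbers $x_i(0)\wedge x_j(0)$, $i<j\le d$, are non-negative and not all zero. Then, at every $t\ge0$:*

*a) $x_i\wedge x_j\ge0$ for $i<j\le d+1$.*

*b) Each of the two coordinate sequences of $(x_1,\dots,x_{d+1})$ has at most one sign change.*

*Proof.* a) Put $D_{ij}:=x_i\wedge x_j$, so that $D_{ii}=0$. Then
$$\begin{aligned}
\dot D_{ij}&=(\alpha_i+\alpha_j)D_{ij}+\beta_iD_{i+1,j}+\beta_jD_{i,j+1},&&i<j<d,\\
\dot D_{id}&=\alpha_iD_{id}+\beta_iD_{i+1,d}+cD_{1i},&&i<d.
\end{aligned}$$
This system is Metzler, so Lemma 1 applies. Moreover, $D_{i,d+1}=cD_{1i}\ge0$.

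b) Suppose that one coordinate of $x_i,x_j,x_k$, with $i<j<k$, alternates strictly in sign. By (1), $D_{ij}x_k+D_{jk}x_i-D_{ik}x_j=0$. Reading off that coordinate shows that all three minors vanish. Thus $x_j$ is a negative multiple of $x_i$, and $x_k$ is a positive multiple of $x_i$.

The two coordinates are linearly independent solutions of the system, so some $x_l$ is not parallel to $x_i$. Then $D_{li},D_{lj},D_{lk}$ alternate strictly in sign. This contradicts a), which gives $D_{lr}\le0$ for $r<l$ and $D_{lr}\ge0$ for $r>l$. $\square$

## 3. System Description and Problem Formulation

### 3.1 Setup

We consider the loop of Hassan and Sandberg (2025) with a unity-gain plant:
$$y_{\rm p}^{(q)}=u_{\rm q},\qquad u_{\rm c}=y_{\rm p}+y_{\rm a},\qquad u_{\rm q}=\mathcal Cu_{\rm c}.$$
Here $y_{\rm p}$ is the plant output, $y_{\rm a}$ is the FDIA, and $\mathcal C$ is the controller. All initial states are zero.

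**Definition 1.** A *cascade controller* of order $m\ge0$ is a system
$$z_0=u_{\rm c},\qquad \dot z_i=\alpha_i(t)z_i+b_i(t)z_{i-1}\quad(1\le i\le m),\qquad u_{\rm q}=-c(t)z_m,$$
whose coefficients are continuous on $[0,\infty)$ and satisfy $b_i,c\ge0$.

The coefficients may be unbounded, and the $\alpha_i$ may have either sign. The case $m=0$ is a memoryless gain. For $m\ge1$, the impulse-response kernel $g_{\rm c}(t,\tau)$ is non-positive.

**Remark 1.** A strictly proper first-order controller has kernel $C(t)\Phi(t,\tau)B(\tau)$ with $\Phi>0$. If this kernel is non-positive, it equals $-|C(t)|\Phi(t,\tau)|B(\tau)|$. Hence every such controller has a cascade realization.

If $y_{\rm a}$ is a polynomial of degree less than $q$, then
$$u_{\rm c}^{(q)}=u_{\rm q},\qquad u_{\rm c}^{(i)}(0)=y_{\rm a}^{(i)}(0),\quad 0\le i\le n.\tag{2}$$

Hassan and Sandberg state their assumptions in terms of the linear Volterra integral equation (LVIE)
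$$u(t)=\int_0^tg_{\rm c}(t,\sigma)\int_0^\sigma\frac{(\sigma-\tau)^n}{n!}u(\tau)\,d\tau\,d\sigma+\phi(t).\tag{3}$$
It is *asymptotically stable* if there is a constant $K$ such that $\sup|u|\le K\sup|\phi|$ for every bounded continuous $\phi$, and if $\phi\to0$ implies $u\to0$.

We call a controller *admissible* if $g_{\rm c}\le0$, equation (3) is asymptotically stable, and $g_{\rm c}(t,\tau)=0$ for $\tau\le1$. The last condition implies their regularity conditions on $g_{\rm c}$. An admissible controller therefore meets their Assumptions 1 and 2, with the kernel inequalities reversed.

### 3.2 Problem Statement

Following Hassan and Sandberg, an FDIA is *$\epsilon$-stealthy* with respect to a signal if that signal is bounded in magnitude by $\epsilon$. It is *untraceable* if the signal also tends to zero. We measure the failure of stealth with respect to $u_{\rm c}$ on the following scale.

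**Definition 2.** The *exposure index* of an FDIA is
$$\Gamma(y_{\rm a}):=\limsup_{t\to\infty}\frac{\log\bigl(|u_{\rm c}(t)|/t^{\,q-3/2}\bigr)}{\sqrt{\log t}}\in[-\infty,\infty].$$

For $q\ge2$, an attack that is stealthy with respect to $u_{\rm c}$ has $\Gamma=-\infty$. Under a non-negative kernel, successive approximation gives $u_{\rm c}\ge y_{\rm a}$ whenever $y_{\rm a}\ge0$, so $\Gamma(t^{q-1})=+\infty$. The question is what negative feedback can achieve.

> **Problem 1.** Can a cascade controller hide polynomial FDIAs of degree less than $q$ from both $u_{\rm q}$ and $u_{\rm c}$? If not, what is the least possible value of $\sup_{\deg y_{\rm a}<q}\Gamma(y_{\rm a})$?

We shall show that, for $q\ge3$, the least value is
$$\gamma_q:=\sqrt{\log(q-1)}.$$

## 4. Exposure of False Data Injection Attacks Under Cascade Controllers

### 4.1 Planar Representation of $u_{\rm c}$

Fix a cascade controller and $q\ge2$. Let $y_1$ and $y_2$ be the signals $u_{\rm c}$ produced by the attacks $t^{n-1}/(n-1)!$ and $t^n/n!$, respectively. We regard $y:=(y_1,y_2)$ as a plane curve and put
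$$W_{ij}:=y^{(i)}\wedge y^{(j)},\qquad W:=W_{n-1,n}.$$

**Lemma 3.** *a) $W_{ij}\ge0$ for $0\le i<j\le q$. Moreover, $W(0)=1$ and $\dot W=W_{n-1,q}\ge0$.*

*b) If $q\ge3$ and $0\le\tau\le t$, then*
$$W_{0,n-1}(t)\ge(n-1)\,W(\tau)\,\frac{(t-\tau)^n}{n!}.$$

*Proof.* a) Apply Lemma 2 to $(z_m,\dots,z_1,y,\dots,y^{(n)})$, where each $z_i\in\mathbb R^2$ collects the controller states under the two attacks. By (2), the only non-zero initial minor is $W(0)=1$.

b) For $0\le i<j\le n$ we have $\dot W_{ij}=W_{i+1,j}+W_{i,j+1}$. This is a Metzler system with the non-negative inputs $W_{iq}$. The minors $\bar W_{ij}$ of the curve
$$\bar y(t):=\left(\frac{(t-\tau)^{n-1}}{(n-1)!},\ \frac{(t-\tau)^n}{n!}\right)$$
solve the same system with zero inputs. At time $\tau$ they all vanish, except for $\bar W_{n-1,n}=1$. Lemma 1 therefore gives $W_{ij}(t)\ge W(\tau)\bar W_{ij}(t)$. Finally, $\bar W_{0,n-1}(t)=(n-1)(t-\tau)^n/n!$. $\square$

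The next lemma is the central estimate. It compares the curve at two different times, and shows that $y^{(n)}(t)$ cannot become parallel to $y^{(n-1)}(\tau)$ before $W$ has grown by the factor $n=q-1$. This factor is the source of the constant $\gamma_q$.

**Lemma 4.** *Let $q\ge3$ and $0\le\tau\le t$. If $W(t)<nW(\tau)$, then*
$$y^{(n-1)}(\tau)\wedge y^{(n)}(t)\ \ge\ \frac{nW(\tau)-W(t)}{n-1}.$$

*Proof.* Put $\eta(s):=y^{(n-1)}(\tau)\wedge y(s)$. By Lemma 3,
$$\eta^{(i)}(\tau)\le0\quad(i\le n-2),\qquad \eta^{(n-1)}(\tau)=0,\qquad\eta^{(n)}(\tau)=W(\tau)>0.$$
Apply (1) to $y,y^{(n-1)},y^{(q)}$ and take the wedge product with $y^{(n-1)}(\tau)$. This gives
$$W_{0,n-1}\,\eta^{(q)}=W_{0,q}\,\eta^{(n-1)}-\dot W\,\eta.\tag{4}$$

Suppose first that $\eta^{(n)}\ge0$ on $[\tau,t]$. Let $M\ge W(\tau)$ be its maximum there, attained at $t^*$. On $[\tau,t]$ we have $\eta^{(n-1)}\ge0$, and Taylor's formula gives $\eta(s)\le M(s-\tau)^n/n!$. Hence (4) and Lemma 3 yield
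$$\eta^{(q)}(s)\ge-\frac{M\,\dot W(s)}{(n-1)W(\tau)},\qquad\tau<s\le t.$$
Integrating from $t^*$ to $t$ and using $W(t^*)\ge W(\tau)$, we obtain
$$\eta^{(n)}(t)\ge M\left(1-\frac{W(t)-W(\tau)}{(n-1)W(\tau)}\right)\ge\frac{nW(\tau)-W(t)}{n-1}>0.\tag{5}$$

If $\eta^{(n)}$ had a zero in $(\tau,t]$, then (5) would apply at its first zero, because $W$ is non-decreasing. That is a contradiction. So the supposition holds, and (5) is the claim. $\square$

Lemma 4 holds for a range of $\tau$ and a range of $t$. It can therefore be integrated in both variables, which removes all derivatives. Fix $\kappa\in(1,n)$ and define
$$t_j:=\inf\{t\ge0:W(t)\ge\kappa^j\}\in[0,\infty],\qquad N:=2n-1=2q-3.$$
Then $t_0=0$, and $t_j\to\infty$ because $W$ is continuous.

**Lemma 5.** *Let $q\ge3$, and let $I,J\subset[t_j,t_{j+1}]$ be bounded closed intervals with $\max I\le\min J$. Then*
$$\|y_1\|_I\|y_2\|_J+\|y_2\|_I\|y_1\|_J\ \ge\ \frac{n-\kappa}{n-1}\,\frac{\kappa^j\,|I|^{n-1}|J|^n}{(2n)^N}.$$

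*Proof.* For $\tau\in I$ and $t\in J$, we have $W(\tau)\ge\kappa^j$ and $W(t)\le\kappa^{j+1}$. Lemma 4 gives
$$y^{(n-1)}(\tau)\wedge y^{(n)}(t)\ge\frac{n-\kappa}{n-1}\kappa^j.$$

Let $\Delta_I$ be the forward difference of $y$ of order $n-1$ and step $|I|/(n-1)$, based at $\min I$. It equals $(|I|/(n-1))^{n-1}$ times the mean of $y^{(n-1)}$ under a probability measure on $I$. Define $\Delta_J$ in the same way, with order $n$ and step $|J|/n$. By bilinearity,
$$\Delta_I\wedge\Delta_J\ge\frac{n-\kappa}{n-1}\,\kappa^j\,n^{-N}|I|^{n-1}|J|^n.$$
The $i$-th coordinates of $\Delta_I$ and $\Delta_J$ are bounded by $2^{n-1}\|y_i\|_I$ and $2^n\|y_i\|_J$, respectively. The claim follows. $\square$

### 4.2 The Lower Bound

**Theorem 1.** *Let $q\ge3$, and let $\mathcal C$ be a cascade controller of any order.*

*a) For every $T>0$,*
$$\|y_1\|_{[0,T]}\,\|y_2\|_{[0,T]}\ \ge\ \frac14\left(\frac{T}{24q^2}\right)^{2q-3}.$$

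*b) $\max\{\Gamma(t^{q-2}),\Gamma(t^{q-1})\}\ge\gamma_q$.*

*Proof.* a) Denote the product by $P$. Take $\kappa=3/2$, so that $(n-\kappa)/(n-1)\ge1/2$. Let $\ell_j$ be the length of $[t_j,t_{j+1}]\cap[0,T]$. Lemma 5, applied to the two halves of this interval, gives
$$\ell_j\le4n\,(4P)^{1/N}\kappa^{-j/N}.$$
By concavity, $1-\kappa^{-1/N}\ge(1-\kappa^{-1})/N=1/(3N)$. Therefore
$$T=\sum_j\ell_j\le12nN(4P)^{1/N}\le24q^2(4P)^{1/N}.$$

b) Let $\gamma>0$ exceed both indices, so that
$$|y_1(t)|,\ |y_2(t)|\le K\,t^{\,n-1/2}e^{\gamma\sqrt{\log t}},\qquad t\ge1.\tag{6}$$
Fix $\kappa\in(1,n)$ and put $L:=\log\kappa$. It suffices to prove that $\gamma^2\ge L$, since $\kappa$ can then be sent to $n$.

Suppose that $t_j<\infty=t_{j+1}$ for some $j$. Lemma 5 with $I=[t_j,t_j+1]$ and $J=[t,2t]$ then bounds $\max_i\|y_i\|_J$ below by a positive multiple of $t^n$, contradicting (6). Hence all the $t_j$ are finite, and they increase strictly.

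For large $j$, put
$$s_j:=\log t_j,\qquad d_j:=s_{j+1}-s_j,\qquad\vartheta_j:=1-e^{-d_j}.$$
Choose $I=[t_j,\,t_j(1+\vartheta_j/2)]$ and $J=[t_{j+1}(1-\vartheta_j/2),\,t_{j+1}]$. Here $J$ is the second half of $[t_j,t_{j+1}]$, and $I$ lies in the first half. Lemma 5 and (6) give
$$(t_jt_{j+1})^{n-1/2}e^{2\gamma\sqrt{s_{j+1}}}\ge K_0\,\kappa^j\vartheta_j^N\,t_j^{n-1}t_{j+1}^n,$$
with $K_0>0$ independent of $j$. Taking logarithms,
$$2\gamma\sqrt{s_{j+1}}\ \ge\ jL+\tfrac12d_j+N\log\vartheta_j-K_1.\tag{7}$$
Since $d_j\ge1$ implies $\vartheta_j\ge1/2$, it follows that
$$d_j\le\max\{1,\ 4\gamma\sqrt{s_{j+1}}-2jL+K_2\}.\tag{8}$$

By (8), $\sqrt{s_{j+1}}-\sqrt{s_j}\le d_j/\sqrt{s_{j+1}}$ is bounded. Hence
$$\omega:=\limsup_{j\to\infty}\sqrt{s_j}/j<\infty.$$
Since $\sum d_j=\infty$, we have $d_j\ge j^{-2}$, and so $\vartheta_j\ge j^{-2}/2$, for infinitely many $j$. Along these indices, (7) gives $2\gamma\omega\ge L$.

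Now (8) yields $d_j\le(4\gamma\omega-2L)j+o(j)$. Summing, $s_j\le(2\gamma\omega-L)j^2+o(j^2)$, which means that $\omega^2\le2\gamma\omega-L$. Thus $L\le2\gamma\omega-\omega^2\le\gamma^2$. $\square$

**Remark 2.** Part a) gives a deadline for detection that does not depend on the controller. If both attacks $ht^a/a!$, $a\in\{q-2,q-1\}$, $h\ne0$, keep $|u_{\rm c}|\le\epsilon$ on $[0,T]$, then
$$T\le24q^2\,(2\epsilon/|h|)^{2/(2q-3)}.$$
The polynomials of degree less than $q$ with $\Gamma<\gamma_q$ form a linear subspace, which is proper by part b). Hence almost every such polynomial has $\Gamma\ge\gamma_q$.

**Remark 3.** Theorem 1 also holds for a time-invariant plant $k/\prod_i(s+p_i)$ with $k>0$ and real $p_i$. Such a plant commutes with the integrators and can be appended to the cascade without changing $u_{\rm c}$.

### 4.3 Controllers Attaining the Bound

The natural gains $c(t)=\lambda t^{-q}$ need not be optimal. For $q=3$, they give the exponents $r$ with $r(r-1)(r-2)=-\lambda$, one of which always has real part at least $1+1/\sqrt3>3/2$.

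The case of equality in the preceding proof points to a different design. The controller should act only near the times
$$T_j:=n^{j^2},\qquad j\ge1,$$
and each action should multiply $W$ by about $n$.

Let $w_j\in(0,1/2]$ be pulse widths. Choose smooth functions $\chi_j$ and $\psi_j$, supported in $(1,1+w_j/2)$ and $(1+w_j/2,1+w_j)$ respectively, such that
$$0\le\chi_j,\psi_j\le4/w_j,\qquad\int\chi_j(x)x^n\,dx=\int\psi_j(x)\,dx=1.$$
For amplitudes $\mu_j\in[0,2]$, set
$$b(t):=\sum_jT_j^{-1}\chi_j(t/T_j),\qquad c(t):=n!\sum_j\mu_jT_j^{-q}\psi_j(t/T_j).$$
We consider the two controllers
$$\dot z=b(t)u_{\rm c},\qquad u_{\rm q}=-c(t)z,\qquad\mu_j\equiv1,\tag{9}$$
$$u_{\rm q}=-c(t)u_{\rm c}.\tag{10}$$

**Lemma 6.** *Let $q\ge3$. There are $w_0,C>0$, depending only on $q$, such that the following hold whenever all $w_j\le w_0$.*

*a) Consider (9), or (10) with suitable amplitudes $\mu_j$ that do not depend on the attack. Put $\Lambda_j:=\prod_{i\le j}(1+Cw_i)$. For every polynomial FDIA of degree less than $q$, there is $K$ such that, for all $j$ and $t\in[T_j,T_{j+1}]$,*
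$$|u_{\rm c}(t)|\le K\,t^{\,n-1/2}n^j\Lambda_j,\qquad|u_{\rm q}(t)|\le K\,w_j^{-1}T_j^{-3/2}n^j\Lambda_j.$$

*b) For (9) with constant widths, there is $K$ such that, for every continuous $\phi$ and $t>0$, the solution of (3) satisfies*
$$|u(t)|\le|\phi(t)|+K\,t^{-1/2}\int_0^t\tau^{-1/2}|\phi(\tau)|\,d\tau.$$

The proof is given in Appendix A.

**Theorem 2.** *Let $q\ge3$.*

*a) There are cascade controllers of orders zero and one, with smooth bounded coefficients, under which every polynomial FDIA of degree less than $q$ is untraceable with respect to $u_{\rm q}$ and satisfies*
$$u_{\rm c}(t)=O\!\left(t^{\,q-3/2}\exp\sqrt{\log(q-1)\log t}\right).$$

*b) For every $\gamma>\gamma_q$, there is an admissible first-order controller under which every such FDIA is untraceable with respect to $u_{\rm q}$ and has $\Gamma\le\gamma$. Under this controller, FDIAs of degree $q$ keep $u_{\rm q}$ bounded.*

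*Proof.* If $t\ge T_j$, then $j\le\sqrt{\log t/\log n}$, and so $n^j\le e^{\gamma_q\sqrt{\log t}}$.

a) Take $w_j=w_0j^{-2}$. Then $b$, $c$ and $\Lambda_j$ are bounded, and Lemma 6-a) gives both claims.

b) Use (9) with $w_j\equiv w$. Then $\Lambda_j\le e^{Cwj}$, so Lemma 6-a) gives $u_{\rm q}\to0$ and $\Gamma\le\gamma_q+Cw/\sqrt{\log n}$. This is at most $\gamma$ for small $w$.

The kernel $-c(t)b(\tau)$ is non-positive and vanishes for $\tau\le1$. By Lemma 6-b), equation (3) is asymptotically stable. Finally, under the attack $ht^q/q!$, the signal $u_{\rm q}+h$ solves (3) with $\phi\equiv h$, and is therefore bounded. $\square$

**Remark 4.** Taking $m=0$ in Theorems 1 and 2 gives a statement about $y^{(q)}+c(t)y=0$ with $q\ge3$. For every continuous $c\ge0$, some solution satisfies
$$\limsup_{t\to\infty}\frac{\log(|y(t)|/t^{\,q-3/2})}{\sqrt{\log t}}\ge\sqrt{\log(q-1)}.$$
For a suitable smooth $c\ge0$, no solution exceeds this value.

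### 4.4 Individual Attacks

Theorem 1 allows a controller to favor one particular attack. Even then, a non-constant monomial of degree less than $q$ cannot be hidden from both signals.

**Lemma 7.** *Let $f\in C^3([0,\infty))$ be bounded together with its first three derivatives. If $(f,f',f'',f''')$ has at most one sign change at every time, then $f$ is constant.*

The proof is given in Appendix B.

**Theorem 3.** *Let $q\ge3$, $1\le a<q$ and $h\ne0$. Under any cascade controller, the FDIA $ht^a/a!$ makes at least one of $u_{\rm c}$ and $u_{\rm q}$ unbounded.*

*Proof.* By linearity, take $h=1$. Apply Lemma 2-b) to the responses to the pair $t^{a-1}/(a-1)!$, $t^a/a!$. It shows that $(u_{\rm c},u_{\rm c}',\dots,u_{\rm c}^{(q)})$ has at most one sign change at every time.

Suppose that $u_{\rm c}$ and $u_{\rm c}^{(q)}=u_{\rm q}$ are bounded. The intermediate derivatives are then bounded too, by Taylor's formula at $t+1,\dots,t+n$. Lemma 7 shows that $u_{\rm c}^{(q-3)}$ is constant. Hence $u_{\rm q}\equiv0$ and $u_{\rm c}=y_{\rm a}$, which is unbounded. This is a contradiction. $\square$

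## 5. Examples

### Example 1 (A first-order controller with two integrators)

Example 2 of Hassan and Sandberg (2025) has $q=2$ and
$$\dot z=-\alpha(t)z+u_{\rm c},\qquad u_{\rm q}=-z,\qquad\alpha(t)=3t^2+\tfrac12.$$
They report that $u_{\rm c}$ is bounded and tends to zero under a ramp attack. We show instead that
$$u_{\rm c}(t)=K\sqrt t\left[\cos\left(\frac{\log t}{\sqrt{12}}+\theta\right)+o(1)\right],\qquad K\ne0.\tag{11}$$

Consider a step or a ramp attack. We have $|g_{\rm c}(t,\tau)|\le e^{\tau^3-t^3}$ and $|y_{\rm p}(\tau)|\le\frac12\tau^2\|z\|_{[0,\tau]}$. Since $\int_0^te^{\tau^3-t^3}\tau^2d\tau\le1/3$, it follows that $\|z\|_{[0,t]}\le\frac16\|z\|_{[0,t]}+O(1)$. So $z$ is bounded, $\dot u_{\rm c}=O(t)$, and $u_{\rm c}=O(t^2)$.

The function $\zeta:=z-u_{\rm c}/\alpha$ satisfies $\dot\zeta=-\alpha\zeta+O(1/t)$, which gives $\zeta=O(t^{-3})$. Therefore
$$\ddot u_{\rm c}+\frac{u_{\rm c}}{3t^2}=O(t^{-2}).$$
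The homogeneous equation has the solutions $\sqrt t\cos(\log t/\sqrt{12})$ and $\sqrt t\sin(\log t/\sqrt{12})$, whose Wronskian is constant. Under variation of constants, their coefficients have derivatives $O(t^{-3/2})$ and so converge.

By Lemma 3-a), the step and ramp responses have Wronskian $W\ge1$. Their limiting coefficient vectors are therefore linearly independent, and in particular non-zero. This proves (11).

Thus $u_{\rm q}=O(t^{-3/2})$, and the ramp is untraceable with respect to $u_{\rm q}$. It is not stealthy with respect to $u_{\rm c}$. Each half-oscillation multiplies time by about $e^{\pi\sqrt{12}}\approx5\times10^4$, so the growth is easy to miss in a simulation. Theorems 1 and 2 of that paper are not affected.

### Example 2 (Two stages in parallel)

The lower bound holds for any number of stages in series, but it fails for two stages in parallel. For any $q\ge1$, consider
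$$\dot z_i=-\alpha(t)z_i+b_i(t)u_{\rm c}\quad(i=1,2),\qquad u_{\rm q}=-c_1(t)z_1-c_2(t)z_2,$$
with continuous non-negative coefficients. The kernel is non-positive. Under an attack of degree less than $q$, the state $(\xi,z)$, with $\xi:=(u_{\rm c},\dots,u_{\rm c}^{(n)})$, obeys a homogeneous linear system.

Any single state $(\xi,0)$ with $\xi\ne0$ can be steered to $\xi=0$, with $\alpha=0$, in three steps.

1. Pulse $b_1$ where $u_{\rm c}\ne0$ to obtain $z_1=\pm1$. By symmetry, assume $z_1=1$.
2. Pulse $c_1$ to make $u_{\rm c}^{(n)}<0$. Wait until $u_{\rm c}<0$, and pulse $b_2$ to obtain $z_2=-1$.
3. Now $u_{\rm q}=c_2-c_1$ can be any compactly supported continuous function. Use controllability to bring $\xi$ to zero.

Let $\Pi$ be the linear map that advances $\xi$ freely for one time unit and sets $z=0$. For $k=1,\dots,q$, choose a segment as above that steers the image of $(e_k,0)$ under $\Pi\Phi_{k-1}\cdots\Pi\Phi_1\Pi$, and let $\Phi_k$ be its transition matrix. Here $e_k$ is the $k$-th unit vector, and the segment is idle if that image is zero. Then
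$$\Pi\Phi_q\Pi\cdots\Pi\Phi_1\Pi=0.$$

The map $\Pi$ is a limit of transition matrices over a unit interval, obtained with $b_i=c_i=0$ and a pulse $\alpha$ of growing integral. For a large enough pulse, the corresponding product has norm less than one. Repeating this schedule periodically makes both $u_{\rm c}$ and $u_{\rm q}$ decay exponentially under every attack of degree less than $q$.

## 6. Conclusion

For a unity-gain plant with $q\ge3$ integrators, a cascade controller can remove every attack of degree less than $q$ from its output, but not from its input. The least worst-case growth of that input is $t^{\,q-3/2}\exp\sqrt{(1+o(1))\log(q-1)\log t}$. Adding stages in series does not lower this rate, whereas a second stage in parallel can replace it by exponential decay.

We have not determined the optimal rate for time-varying plants, or for $q=2$ under stability of the LVIE. For $q=2$, some such assumption is needed to force growth, since $u_{\rm q}=-u_{\rm c}$ keeps both signals bounded under step and ramp attacks.

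## Appendix A. Proof of Lemma 6

The constants $C$, and those implied by $O(\cdot)$, depend only on $q$. Vectors carry the maximum norm. Put $\rho_j:=T_{j+1}/T_j=n^{2j+1}\ge8$.

**a)** We first analyze one pulse, then combine successive pulses, and finally bound the signals between them.

*One pulse.* Let $Y(x):=u_{\rm c}(T_jx)$. Put $Z(x):=z(T_jx)$ for (9), and $Z:=Y$ for (10). Let $\pi_j$ be the Taylor polynomial of $Y$ of degree $n$ at $x=1$. By (2),
$$Y(x)=\pi_j(x)-\mu_j\int_1^x(x-s)^n\psi_j(s)Z(s)\,ds,\qquad1\le x\le\rho_j.\tag{A.1}$$
For $x\ge1+w_j$, the right-hand side is a polynomial $\pi_j^+$, and $\pi_{j+1}(x)=\pi_j^+(\rho_jx)$.

Let $v_j:=(A_j,B_j,R_j)$, where $A_j$ and $B_j$ are the coefficients of $x^n$ and $x^{n-1}$ in $\pi_j$. The vector $R_j$ collects the remaining coefficients and, for (9), the state $z(T_j)$. The corresponding data after the pulse are $M_jv_j$, for a matrix $M_j$. With $\lambda_j:=1+Cw_j$, we claim that
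$$(M_j)_{AA}=0,\qquad|(M_j)_{AB}|\le\lambda_j,\qquad|(M_j)_{BA}|\le n\lambda_j,\tag{A.2}$$
$$\|M_j\|\le C,\qquad\|Y\|_{[1,2]}+\|Z\|_{[1,2]}\le C\|v_j\|.\tag{A.3}$$

For (9), the support of $\chi_j$ precedes that of $\psi_j$. Hence the data after the pulse are
$$Z^+=z(T_j)+\int\chi_j\pi_j,\qquad\pi_j^+(x)=\pi_j(x)-Z^+\int(x-s)^n\psi_j(s)\,ds.$$
This gives
$$(M_j)_{AA}=1-\int\chi_jx^n\,dx=0,\qquad(M_j)_{AB}=-\int\chi_jx^{n-1}dx,\qquad(M_j)_{BA}=n\int s\,\psi_j\,ds.$$
Both supports lie in $[1,1+w_j]$, so (A.2) follows. Since $\int\chi_j\le1$ and $\int\psi_j=1$, so does (A.3).

For (10), equation (A.1) and $2w_j^n\le1/2$ give $\|Y\|_{[1,1+w_j]}\le2\|\pi_j\|_{[1,2]}$, which implies (A.3). They also give $Y=\pi_j(1)+O(w_j)\|v_j\|$ on $[1,1+w_j]$. Thus, coefficientwise and uniformly in $\mu_j\in[0,2]$,
$$\pi_j^+(x)=\pi_j(x)-\mu_j\pi_j(1)(x-1)^n+O(w_j)\|v_j\|.$$
The three entries in (A.2) are therefore $1-\mu_j$, $-\mu_j$ and $n\mu_j$, each up to $O(w_j)$. The first is continuous in $\mu_j$. If $w_0$ is small, it vanishes at some $\mu_j=1+O(w_j)$, and this choice gives (A.2).

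*Successive pulses.* Passing from $M_jv_j$ to $v_{j+1}$ multiplies the $A$-entry by $\rho_j^n$ and the $B$-entry by $\rho_j^{n-1}$. Every other entry is multiplied by at most $\rho_j^{n-2}$. This includes the state $z$, which is unchanged, because $n\ge2$. Define
$$V_j:=\max\bigl\{|A_j|,\ n^{-1}\rho_j^{1/2}|B_j|,\ \rho_j\|R_j\|\bigr\}\ge\|v_j\|.$$
Using (A.2), (A.3) and $\rho_{j+1}=n^2\rho_j$, we find
$$\begin{aligned}
|A_{j+1}|&\le\rho_j^n\bigl(n\lambda_j\rho_j^{-1/2}+C\rho_j^{-1}\bigr)V_j,\\
n^{-1}\rho_{j+1}^{1/2}|B_{j+1}|&\le\rho_j^{n-1/2}\bigl(n\lambda_j+C\rho_j^{-1/2}\bigr)V_j,\\
\rho_{j+1}\|R_{j+1}\|&\le C\rho_j^{n-1}V_j.
\end{aligned}$$
Hence $V_{j+1}\le n\lambda_j\rho_j^{n-1/2}(1+C\rho_j^{-1/2})V_j$. Since $\sum_j\rho_j^{-1/2}<\infty$, it follows that
$$V_j\le K\,T_j^{\,n-1/2}n^j\Lambda_j.\tag{A.4}$$

*Intermediate times.* On $[T_j,2T_j]$, (A.3) gives $|u_{\rm c}|\le CV_j$ and $|u_{\rm q}|\le Cw_j^{-1}T_j^{-q}V_j$.

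On $[2T_j,T_{j+1}]$, we have $u_{\rm q}=0$ and $u_{\rm c}(t)=\pi_j^+(t/T_j)$. Separating the leading term of this polynomial gives
$$\begin{aligned}
|u_{\rm c}(t)|&\le|A_{j+1}|(t/T_{j+1})^n+CV_j(t/T_j)^{n-1}\\
&\le V_{j+1}(t/T_{j+1})^{n-1/2}+CV_j(t/T_j)^{n-1/2}.
\end{aligned}$$
Together with (A.4), these bounds prove a).

**b)** Let $u$ solve (3), and let $p$ be its $q$-fold integral from zero. Then
$$\dot z=bp,\qquad p^{(q)}=u=-cz+\phi,$$
with zero initial data. For $t\ge1$, put
$$\nu(t):=\max\bigl\{|z(t)|,\ |p(t)|,\ t|p'(t)|,\ \dots,\ t^n|p^{(n)}(t)|\bigr\}.$$

Consider first the homogeneous system, started from an arbitrary state. On an interval $[\tau,t]\subset[1,\infty)$ where $b=c=0$, Taylor's formula gives $\nu(t)\le q(t/\tau)^n\nu(\tau)$. On any subinterval of a window $[T_j,2T_j]$, $\nu$ grows by at most a factor $C$. This follows from Grönwall's inequality in the variable $t/T_j$, since $\int\chi_j\le1$ and $\int\psi_j=1$.

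If the windows numbered $j,\dots,k$ meet $[\tau,t]$ and $k>j$, then
$$t/\tau\ge T_k/T_{j+1}\ge n^{(k-j-1)^2}.$$
So at most $2+\sqrt{\log(t/\tau)/\log n}$ windows meet $[\tau,t]$. The homogeneous flow therefore satisfies
$$\nu(t)\le C(t/\tau)^{n+1/2}\nu(\tau),\qquad1\le\tau\le t.$$

For the forced system, $b=c=0$ on $[0,1]$, so $\nu(1)\le\int_0^1|\phi|$. Variation of constants now gives, for $t\ge1$,
$$\nu(t)\le Ct^{\,n+1/2}\nu(1)+C\int_1^t(t/\tau)^{n+1/2}\tau^n|\phi(\tau)|\,d\tau\le Ct^{\,n+1/2}\int_0^t\tau^{-1/2}|\phi(\tau)|\,d\tau.$$
Constant widths give $c(t)\le Kt^{-q}$, and $|u|\le|\phi|+c\nu$ proves the claim for $t\ge1$. For $t\le1$, we have $u=\phi$. $\square$

## Appendix B. Proof of Lemma 7

We modify the classical functional $f'^2-2ff''$ of third-order oscillation theory (see, e.g., Lazer, 1966), and set
$$E:=f'^2+2\max\{0,-ff''\}\ge0.$$
This function is locally Lipschitz. We use repeatedly that a locally Lipschitz function has zero derivative almost everywhere on its zero set.

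- Where $ff''<0$, the sign hypothesis gives $ff'''\le0$, so $E'=-2ff'''\ge0$.
- Where $ff''>0$, it gives $f'f''\ge0$, so $E'=2f'f''\ge0$.
- Almost everywhere on $\{ff''=0\}$, the second term of $E$ has zero derivative and $f'f''=0$, so $E'=0$.

Thus $E$ is non-decreasing, and it has a finite limit $E_\infty$.

By the Arzelà–Ascoli theorem, the translates $f(\cdot+k)$ converge in $C^2_{\rm loc}(\mathbb R)$ along a subsequence $k\to\infty$. The limit $g$ is bounded, $g''$ is Lipschitz, and
$$g'^2+2\max\{0,-gg''\}\equiv E_\infty.$$

On the open set $\{gg''>0\}$, this identity makes $g'$ locally constant, so that set is empty. On $\{gg''<0\}$, differentiating the identity gives $g'''=0$ almost everywhere. On the zero sets of $g$ and $g''$, we also have $g'''=0$ almost everywhere.

Hence $g$ is a bounded polynomial on $\mathbb R$, and so it is constant. This gives $E_\infty=0$. Since $E$ is non-negative and non-decreasing, $E\equiv0$, and therefore $f'\equiv0$. $\square$
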